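# An Order Barrier and an Asymptotically Matching Secant Algorithm for Symmetric Nonlinear Equations with Lipschitz Jacobian

Claude

*Autonomous unpublished manuscript*

## Abstract

For real $\nu>0$, let $\tau_\nu>1$ be the root of $t^\nu(t-1)=1$, so that $\tau_n$ is the classical R-order of the secant method in $n$ unknowns. We study equations whose Jacobian is symmetric, Lipschitz continuous and nonsingular at the solution. For every $n$, no deterministic method using values of the equations can guarantee the order $\tau_{n-1/2}$ per evaluation. This holds even for strongly convex minimization with function values. For all sufficiently large $n$, we give a locally convergent symmetric secant algorithm whose order in exact arithmetic is at least $\tau_{n-1/2+o(1)}$. Thus, for large $n$, the secant order can be exceeded, and the best possible gain corresponds asymptotically to removing half an unknown.

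**Keywords:** Symmetric Nonlinear Equations, Quasi-Newton Method, R-Order, Lower Bound, Regression Analysis

## 1. Introduction

The parameters of a regression model are usually estimated by minimizing a loss $f$, such as a sum of squares or a negative log-likelihood. The estimate then solves

$$g(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

where $g=\nabla f$ has a symmetric Jacobian. Saddle point problems lead to the same system with an indefinite Jacobian. In regression each value of $g$ takes a pass through the data, so evaluations of $g$ are a natural measure of work.

Li and Fukushima [2] gave a globally and superlinearly convergent Gauss-Newton-based BFGS method for (1.1). Li and Zhao [1] carried that iteration over to Broyden's class and applied it to regression. Su, Zhang and Zhao [3] recently obtained a dimension-free global evaluation bound. All of these works use symmetry to obtain global convergence.

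For local speed, the benchmark is the root $\tau_n$ of $t^{n+1}=t^n+1$. The sequential secant method has this R-order when its points stay in general position [4,5]. The same order appears in the work of Schuller [6] on quasi-Newton updates, of Burdakov [7] on secant methods for symmetric Jacobians, and in the analysis of adjoint Broyden methods [8]. We know of no higher guaranteed order per evaluation under a Lipschitz condition on the Jacobian. For BFGS with exact line search, the Q-order can be as low as one [9]. Upper bounds on the order go back to Brent, Winograd and Wolfe [10] for scalar equations. Bounds for systems, in other models of information, are given in [11,12].

A symmetric matrix has only about half as many unknown entries as a general one, and a gradient often comes with a function value. How much faster than the secant method can one then converge? Let $\omega_n$ be the best order per evaluation that a deterministic method can guarantee for symmetric systems with Lipschitz Jacobian (Section 2 gives the definition). We prove

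$$\tau_{\,n-\frac12+O((\ln n/n)^{1/3})}\ \le\ \omega_n\ \le\ \tau_{\,n-\frac12}. \tag{1.2}$$

The right inequality holds for every $n$ (Theorem 5.1). It applies to Broyden's class with any deterministic line search, and to every other deterministic method based on values of $f$ and $g$. The left inequality holds for all sufficiently large $n$, with definite or indefinite Jacobian and with no general-position hypothesis (Theorem 4.1). In particular, $\omega_n>\tau_n$ for large $n$.

Throughout, $\|\cdot\|$ is the Euclidean norm and $e_1,\dots,e_n$ are the coordinate vectors. Section 2 recalls the secant method and fixes the model. The algorithm is stated in Section 3 and analyzed in Section 4. Section 5 proves the barrier, and Section 6 concludes.

## 2. The Secant Method and the Order of a Method

The sequential secant method is

$$x_{k+1}=x_k-B_k^{-1}g(x_k),\qquad B_ks_l=y_l\quad(k-n\le l<k),$$

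where $s_l=x_{l+1}-x_l$ and $y_l=g(x_{l+1})-g(x_l)$. In general position, the error of $B_k$ is governed by the oldest point in use. This gives

$$\|x_{k+1}-x^*\|=O\big(\|x_k-x^*\|\,\|x_{k-n}-x^*\|\big)$$

and hence the order $\tau_n$. Note that $\tau_\nu$ decreases as $\nu$ increases.

**Assumption A.** We have $g(x^*)=0$. On the ball of radius $R$ about $x^*$, the Jacobian $\nabla g$ exists, is symmetric and is Lipschitz continuous with constant $L$. The singular values of $\nabla g(x^*)$ lie in $[m,M]$, where $m>0$.

A *method* evaluates $g$, and possibly its potential $f$, at points $x_0,x_1,\dots$, where $x_0$ is given. After the evaluation at $x_k$, it chooses $x_{k+1}$ and an approximation $\hat x_{k+1}$ of $x^*$. Both choices are arbitrary deterministic functions of the data obtained so far. Trial points of a line search and finite-difference points count as evaluations.

A run has *order at least* $t>1$ if

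$$\liminf_{k\to\infty}\big(\ln^+(1/\|\hat x_k-x^*\|)\big)^{1/k}\ge t .$$

A method *guarantees* order $t$ if this holds whenever Assumption A holds and $\|x_0-x^*\|$ is below a positive threshold depending only on $n,R,L,m,M$. We define $\omega_n$ as the supremum of the guaranteed orders.

## 3. Algorithm

The error of a secant matrix is smaller along recent steps than along old ones. If the error is symmetric, a small column is also a small row. The algorithm exploits this by adding small offsets to the quasi-Newton steps, which arrange the steps in a pattern suggested by the Lanczos process [13]. The matrix is a weighted least-squares fit, in the spirit of [14,15].

Let $n$ be large and put

$$q=\lceil (n/\ln n)^{1/3}\rceil,\qquad p=2q,\qquad \eta=C_0/q,$$

where the absolute constant $C_0$ is fixed in Lemma 4.1. Define $t=e^h$ by

$$h\,t^{\,n+\eta}=1. \tag{3.1}$$

Then $h\sim(\ln n)/n$ and $hp^2=O(1/q)$. We assume that $n$ is so large that

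$$q\ge2,\quad \eta\le1,\quad 10ph\le1,\quad p(t^p-1)\le\tfrac12,\quad t^n\ge2,\quad n\ge p^2+2p. \tag{3.2}$$

Set $\pi(i)=i$ for $i\le q$ and $\pi(i)=\min(i,2p)-1$ for $i>q$. Both $\pi(i)$ and $i-\pi(i)$ are nondecreasing.

To *change coordinates by* $U$ means to replace $g$ by $U^Tg(U\,\cdot)$ and each point $x$ by $U^{-1}x$. This preserves symmetry and needs no evaluation.

**Algorithm 1** (*Symmetric Secant Algorithm with Offsets*)

**Step 0.** Take $x_0$ with $\|g(x_0)\|<1$, and stop if $g(x_0)=0$. Put $\theta=\|g(x_0)\|^{1/2}$ and $T=\frac h2\ln(1/\theta)$. Let $B$ be the symmetric part of the forward-difference Jacobian at $x_0$ with increment $\theta^2$. From scaled orthogonal eigenvectors of $B$, form $U$ with

$$U^TBU=J=\operatorname{diag}(1,\dots,1,-1,\dots,-1).$$

Change coordinates by $U$ and put $x_1=x_0+\theta(e_1+e_p)$.

**Step 1.** Start a cycle by setting

$$\varepsilon=e^{-T},\quad \delta=e^{-hT},\quad \varepsilon_i=\exp\big(-T\,t^{(1+n^{-2})i}\big),\quad D=\operatorname{diag}\big(\delta^{\pi(i)}\big).$$

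If $J_{11}=\dots=J_{pp}$, the cycle is *regular*. In this case put $\nu_1=\theta/\delta$, $\nu_{k+1}=\varepsilon\delta^{\pi(k)}\nu_k$, and

$$\Delta_k=\nu_{k+1}D\big(e_{\pi(k)}+e_{\pi(k+1)}\big)\quad(k<p),\qquad \theta^+=\nu_{p+1}\delta^{p-4}.$$

Otherwise the cycle is *plain*, and

$$\Delta_k=\theta\varepsilon^ke_{k+1}\quad(k<p),\qquad \theta^+=\theta\varepsilon^p\delta^{-2}.$$

In both cases put $\Delta_p=\theta^+(e_{p+1}+e_{2p})$ and $B_1=J$.

**Step 2.** For $k=1,\dots,p$, compute

$$x_{k+1}=x_k-B_k^{-1}g(x_k)+\Delta_k,$$

and let $B_{k+1}$ be the symmetric matrix $B$ that minimizes

$$\sum_{i=1}^n\frac{\|(B-J)e_i\|^2}{\varepsilon_i^2}+\sum_{l=1}^k\frac{\delta^2\|Bs_l-y_l\|^2}{\|s_l\|^4}. \tag{3.3}$$

**Step 3.** Apply the Gram-Schmidt process for the bilinear form $B_{p+1}$ to the list $e_{p+1},\dots,e_n,s_1,\dots,s_p$, working from the last vector to the first. This gives $U=[u_1,\dots,u_n]$ such that $J^+=U^TB_{p+1}U$ is diagonal with entries $\pm1$.

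**Step 4.** Change coordinates by $U$. Replace $(x_1,J,\theta,T)$ by $(x_{p+1},J^+,\theta^+,t^pT)$ and go to Step 1.

Each cycle uses $p$ new evaluations of $g$. The evaluation points, in the original coordinates, serve as the approximations.

## 4. Convergence Order

We first check that $\theta$ decreases fast enough.

**Lemma 4.1.** *Let $C_0$ be a sufficiently large absolute constant. Suppose that each earlier cycle has shifted the diagonal of $J$ cyclically by $p$ places. Then in the current cycle*

$$\theta\varepsilon^{k-1}\le\delta^{p+2}\exp\big(-T\,t^{\,n+k+1/n}\big),\qquad 1\le k\le p. \tag{4.1}$$

**Proof.** In this proof the implied constants are absolute. Let $T_N=T_0t^{Np}$ and $\theta_N$ belong to cycle $N$. Since $\sum_{k\le p}\pi(k)=p^2/2$, a regular cycle increases $\ln(1/\theta)$ by

$$T\big[p+h(p^2/2+p-5)\big].$$

A plain cycle falls short of this by at most $hp^2T$.

Extend the initial diagonal of $J$ periodically. Cycle $l$ is plain only if the sign changes after some position $i$ with $lp<i<(l+1)p$, and then $T_l\le T_0t^i$. These positions lie in at most two residue classes modulo $n$. So the sum of $T_l$ over the plain cycles $l<N$ is at most $2T_N/(1-t^{-n})\le4T_N$.

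We also have $\ln(1/\theta_0)=2T_0/h$, $\sum_{l<N}T_l=(T_N-T_0)/(t^p-1)$ and

$$\frac{p+h(p^2/2+p-5)}{t^p-1}=\frac1h+1+O(1/q).$$

Hence $\ln(1/\theta_N)\ge T_N\big(1/h+1-O(1/q)\big)$. By (3.1),

$$t^{\,n+k+1/n}=1/h+k-\eta+O(1/q).$$

Since $(p+2)h=O(1/q)$, inequality (4.1) follows when $C_0$ is large enough. □

In the rest of this section, the constants in $O(\cdot)$ and $\asymp$ depend only on $n$. The symbol $o(1)$ denotes a quantity bounded by $Ce^{-cT}$, with $C,c>0$ depending only on $n$. By (3.2), (4.1) and $t^x\ge1+hx$,

$$\varepsilon\le\delta^{10p},\qquad \theta\le\varepsilon^3,\qquad \varepsilon_i=o(\varepsilon\delta^i). \tag{4.2}$$

In the current coordinates, write $H=\nabla g(x^*)$ and $z_k=x_k-x^*$. Put

$$\sigma_i=\min\{i,\ p,\ (n+1-i)/p\},\qquad \kappa_i=\delta^{\min(i-p+1,\ \sigma_i)}\quad(i>p).$$

Then $\sigma_i=i$ for $i\le p$, $\delta^p\le\kappa_i=o(1)$, and $\kappa_{p+1},\kappa_{2p}\le\delta^2$. We shall show that every cycle starts with the following properties.

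- **(H1)** The Lipschitz constant of $\nabla g$ is at most $1/\delta$.
- **(H2)** $\|(J-H)e_i\|\le\varepsilon_i$ for all $i$.
- **(H3)** $z_1=\theta(e_1+e_p+\zeta)$, where $|\zeta_i|\le\delta^{\sigma_i}$ for all $i$.

That the iterates remain in the ball of Assumption A is checked in Theorem 4.1.

**Lemma 4.2.** *Let (H1)–(H3) and (4.1) hold, with $T$ sufficiently large. Then Step 2 is well defined and has the following properties.*

*(a) For $k\le p$, both $\|z_k\|$ and $\|s_k\|$ are $O(\theta\varepsilon^{k-1})$. For $k\le p+1$, the matrix $E_k=B_k-H$ satisfies*

$$\|E_ke_i\|=O(\varepsilon_i),\qquad \|E_ks_l\|=O(\|s_l\|^2/\delta)\quad(l<k). \tag{4.3}$$

*(b) We have $z_{p+1}=\theta^+(e_{p+1}+e_{2p}+\delta^2\xi)$, where $\xi=O(1)$ and $\xi_i=O(\kappa_i)$ for $i>p$.*

*(c) The space $X=\operatorname{span}(s_1,\dots,s_p)$ has a basis $v_j=e_j+o(1)$, $1\le j\le p$, with $(v_j)_i=O(\kappa_i)$ for $i>p$. Each $v_j$ is a combination of the vectors $s_l/\|s_l\|$ with coefficients $O(\delta^{-p})$.*

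**Proof.** We use induction on $k$. The induction includes the bounds

$$\|z_{l+1}\|=O(\varepsilon\|z_l\|)\quad(l<p),\qquad \|z_{p+1}\|=O(\varepsilon\delta^{-2}\|z_p\|). \tag{4.4}$$

Suppose that they hold for the steps $l<k$. By (H1), $\|y_l-Hs_l\|=O(\|s_l\|^2/\delta)$. So the objective defining $B_k$ is $O(1)$ at $B=H$, and therefore also at $B=B_k$. This proves (4.3). Since $E_k$ is symmetric, (4.2) gives

$$(E_k)_{il}=o\big(\varepsilon\delta^{\max(i,l)}\big). \tag{4.5}$$

Moreover $B_k^{-1}=J+O(\varepsilon)$ and $g(x_k)=Hz_k+O(\|z_k\|^2/\delta)$. Hence

$$z_{k+1}=\Delta_k+\xi^k,\qquad \xi^k=JE_kz_k+O(\varepsilon^2\|z_k\|). \tag{4.6}$$

*Plain cycle.* Formulas (4.5) and (4.6) give inductively $\xi^k_i=o(\theta\varepsilon^k\delta^{\min(i,2p)})$. This yields (4.4), (a) and (b). The vector $-s_k/(\theta\varepsilon^{k-1})$ equals $e_1+e_p+o(1)$ for $k=1$ and $e_k+o(1)$ for $k\ge2$. Its coordinates with $i>p$ are $O(\kappa_i)$. This yields (c).

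*Regular cycle.* We prove that

$$\xi^k_i=o\big(\nu_{k+1}\delta^{\pi(\max(i,j))}\big),\qquad j=\pi(k). \tag{4.7}$$

For $k<p$, this implies

$$z_{k+1}=\nu_{k+1}D\big(e_{\pi(k)}+e_{\pi(k+1)}+o(1)\big),\qquad \|z_{k+1}\|\asymp\nu_{k+1}\delta^{\pi(\pi(k))}.$$

For $k=p$ it implies (b), because $\pi(\pi(p))=p-2$. In both cases the corresponding bound in (4.4) follows.

By (4.2) and (4.4), each completed step with $l\ge2$ has the form

$$-s_l=\nu_lDw_l,\qquad w_l=e_{\pi(l-1)}+e_{\pi(l)}+o(1).$$

Up to $o(1)$, the vectors $w_2,\dots,w_p$ are therefore

$$e_1+e_2,\ \dots,\ e_{q-1}+e_q,\ \ 2e_q,\ \ e_q+e_{q+1},\ \dots,\ e_{p-2}+e_{p-1}. \tag{4.8}$$

By (H3), the first step can be written as $-s_1=\nu_1(Dw_1+\delta b)$. Here $w_1=e_1+o(1)$, and $b=O(1)$ vanishes in the coordinates below $p$. Thus (4.3) gives

$$E_kDw_1=-\delta E_kb+O(\varepsilon^2),\qquad E_kDw_l=O(\varepsilon^2)\quad(2\le l<k), \tag{4.9}$$

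for $k\ge2$. Terms of size $O(\varepsilon^2\nu_k)$ are negligible in (4.7), by (4.2). So it remains to bound $(E_kz_k)_i$. There are three cases.

1) $k=1$. By (4.5), $(E_1z_1)_i=o(\varepsilon\theta\delta^i)$. Since $\nu_2=\varepsilon\theta$, this gives (4.7).

2) $2\le k\le q$, so that $j=k$. If $i>q$, then

$$(E_kz_k)_i=o(\varepsilon\delta^i\|z_k\|)=o(\nu_{k+1}\delta^{i-1}),$$

which suffices. Now let $i\le q$. The first $k-1$ coordinates of $w_1,\dots,w_{k-1}$ form a fixed nonsingular matrix plus $o(1)$. Therefore

$$z_k=\nu_kD\Big(\sum_{l<k}c_lw_l+v\Big),$$

where $c_l=O(1)$, $v=O(1)$, and $v$ vanishes in the coordinates below $k$. By (4.5) and (4.9),

$$(E_kz_k)_i=o(\nu_k\varepsilon\delta^{p+1})+o\big(\nu_k\varepsilon\delta^{k+\max(i,k)}\big).$$

Since $k+\max(i,k)\le2q=p$, this gives (4.7).

3) $q<k\le p$, so that $j=k-1$. By (4.8), the first $j-1$ coordinates of $w_2,\dots,w_{k-1}$ form a fixed nonsingular matrix plus $o(1)$. We obtain the same decomposition with $c_1=0$ and with $v$ vanishing below $j$. Hence

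$$(E_kz_k)_i=o\big(\nu_k\varepsilon\delta^{\pi(j)+\max(i,j)}\big).$$

Since $i-\pi(i)$ is nondecreasing, the exponent is at least $j+\pi(\max(i,j))$. This completes the proof of (4.7), and so of (a) and (b).

For (c), let $j<p$. By (4.8), a bounded combination $\tilde v_j$ of $w_2,\dots,w_p$ agrees with $e_j$ in the first $p-1$ coordinates and is $o(1)$ in the others. Put $v_j=\delta^{-\pi(j)}D\tilde v_j$. For $i>p$ we have $\pi(i)-\pi(j)\ge\min(i-p+1,p)$, so $(v_j)_i=O(\kappa_i)$. Finally, take $v_p=-s_1/\theta-v_1$ and use (H3). □

**Lemma 4.3.** *Under the hypotheses of Lemma 4.2, Step 3 is well defined and $U,U^{-1}=O(1)$. The diagonal of $J^+$ is that of $J$ shifted cyclically by $p$ places, and (H1)–(H3) hold in the next cycle.*

**Proof.** Write $B=B_{p+1}=J+O(\varepsilon)$ and $E=E_{p+1}$.

In a regular cycle, $B$ is uniformly definite on $X$, by Lemma 4.2(c). In a plain cycle, orthogonalizing $s_p,\dots,s_1$ gives the vectors $\pm e_k+o(1)$. In either case $u_{n-p+1},\dots,u_n$ exist, are bounded, and have the signs $J_{11},\dots,J_{pp}$.

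Let $P$ be the $B$-orthogonal projector onto $X$, and put $\bar e_i=e_i-Pe_i$ for $i>p$. Lemma 4.2(c) gives $Pe_i=O(\kappa_i)$, and hence

$$\bar e_i^TB\bar e_l=\bar e_i^TBe_l=J_{il}+O(\kappa_i\kappa_l),\qquad i,l>p. \tag{4.10}$$

By the Neumann series, the inverses of the principal submatrices of this Gram matrix have the same form. Therefore

$$u_{i-p}=\bar e_i+\sum_{l\ge i}O(\kappa_i\kappa_l)\,\bar e_l, \tag{4.11}$$

and this vector has sign $J_{ii}$. So $U$ and $U^{-1}=J^+U^TB$ are bounded, and the signs are as stated.

*(H1).* The Lipschitz constant grows by a bounded factor, while $\delta$ is replaced by $\delta^{t^p}=o(\delta)$.

*(H2).* Let $\varepsilon_i^+$ be the next value of $\varepsilon_i$. The next value of $J-H$ is $U^TEU$, so it suffices to show that $\|Eu_i\|=o(\varepsilon_i^+)$. The vector $u_{n-p+k}$ lies in $\operatorname{span}(s_k,\dots,s_p)$. By Lemma 4.2(a), (c) and (4.1),

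$$\|Eu_{n-p+k}\|=O(\delta^{-p-1}\theta\varepsilon^{k-1})=o(\varepsilon^+_{n-p+k}).$$

For $i>p$, the vector $u_{i-p}$ is a bounded combination of $e_i,\dots,e_n$ and $u_{n-p+1},\dots,u_n$. Hence

$$\|Eu_{i-p}\|=O(\varepsilon_i)+o(\varepsilon^+_{n-p+1})=o(\varepsilon^+_{i-p}).$$

*(H3).* Apply $U^{-1}=J^+U^TB$ to the formula in Lemma 4.2(b). Let $a\in\{p+1,2p\}$ and $i>p$. By (4.10) and (4.11),

$$u_{i-p}^TBe_a=J_{ia}+O(\kappa_i\delta^2),\qquad u_{i-p}^TB\xi=O(\kappa_i).$$

For bounded $u\in X$ we have $u^TBe_a=u^TBPe_a=O(\delta^2)$. So the next vector $\zeta^+$ satisfies

$$\zeta^+_i=O(\delta^2\kappa_{i+p})\quad(i\le n-p),\qquad \zeta_i^+=O(\delta^2)\quad(i>n-p).$$

In the first range $\sigma_i\le\min(i,\sigma_{i+p}+1)$, and in the second $\sigma_i\le1$. In both, $\zeta_i^+=O(\delta^{\sigma_i+1})$. Since $t^p\sigma_i\le\sigma_i+\frac12$ by (3.2), property (H3) follows. □

**Theorem 4.1.** *Let $n$ be sufficiently large and let Assumption A hold. If $\|x_0-x^*\|$ is below a positive threshold depending only on $n,R,L,m,M$, then Algorithm 1 either stops at $x^*$ or is well defined and converges to $x^*$ with order at least $t$. Moreover,*

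$$t\ge\tau_{n-1/2+\eta},\qquad \eta\le C_0(\ln n/n)^{1/3}.$$

**Proof.** As $x_0\to x^*$ we have $T_0\to\infty$. After Step 0, $\|J-H\|\le C\theta^2$ and $\|\zeta\|\le C\theta$, and the Lipschitz constant is at most $C$. Here $C$ depends only on $n,L,m,M$. By (4.1), properties (H1)–(H3) hold in the first cycle. Lemmas 4.1–4.3 propagate them to all cycles.

The coordinate changes and their inverses are bounded. So, in the original coordinates, each point of cycle $N$ is within $C^{N+1}\theta_N$ of $x^*$, where $\theta_N\le\exp(-T_0t^{Np})$. For large $T_0$ this keeps each successive point in the ball of Assumption A. Cycle $N$ ends after $n+2+(N+1)p$ evaluations, so the order is at least $t$.

Finally, $t-1=2\sqrt t\,\sinh(h/2)\ge h\sqrt t$. By (3.1), $t^{\,n-1/2+\eta}(t-1)\ge1$. □

## 5. The Order Barrier

Fix a method. We build a hard function while the method runs, as with the resisting oracles of Nemirovski and Yudin [16]. Each modification must preserve the earlier answers and keep the Jacobian symmetric. Symmetry restricts the directions in which the solution can be moved, and the quantity $\Pi$ below accounts for this restriction.

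The notation of Sections 3 and 4 is no longer in force. The constants $c,C>0$ depend only on $n$.

Let $\alpha_k=\alpha^{k+1}$, with $\alpha>0$ sufficiently small. Start from $f_0(x)=\frac12(1+\|x\|^2)$ and any sufficiently small $x_0\ne0$. At stage $k$ we have a smooth function $f_k$ with minimizer $c_k$, and the evaluation points $x_0,\dots,x_k$. Put

$$d_k=\min_{i\le k}\|x_i-c_k\|,\qquad r_k=\tfrac14(1+2^{-k})d_k,$$

and let $\Omega_k$ be the ball of radius $r_k$ about $c_k$. The construction keeps $d_k>0$ and keeps the balls nested. On $\Omega_k$ we shall have

$$f_k(x)=\tfrac12\bar x^T\Phi_k\bar x,\qquad \bar x=(1,x),\qquad \|\Phi_k-I\|\le C\alpha .$$

Fix a smooth function $\chi$ with $\chi(x)=1$ for $\|x\|\le1$ and $\chi(x)=0$ for $\|x\|\ge2$. Define

$$\mathcal G_k=\Big\{\ell(x)\,\chi\Big(\frac{x-c_k}{r_k}\Big):\ \ell\text{ affine},\ |\ell(c_k)|\le d_k^2,\ \|\nabla\ell\|\le d_k\Big\},$$

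$$\mathcal F_0=\mathcal G_0,\qquad \mathcal F_k'=\{\varphi\in\mathcal F_k:\varphi(x_{k+1})=0\},\qquad \mathcal F_{k+1}=\operatorname{conv}(\mathcal F_k'\cup\mathcal G_{k+1}).$$

These sets are compact, convex and symmetric about zero. Every $\varphi\in\mathcal F_k$ vanishes at $x_0,\dots,x_k$ and is affine on $\Omega_k$. It also satisfies

$$\|D^2\varphi(x)\|\le C,\qquad \|x-c_k\|\,\|D^3\varphi(x)\|\le C, \tag{5.1}$$

because each member of $\mathcal G_i$, $i\le k$, does.

Let $K_k$ and $K_k'$ be the sets of affine functions that agree on $\Omega_k$ with members of $\mathcal F_k$ and $\mathcal F_k'$, respectively. Then $K_k'\subset K_k\cap K_{k+1}$. Put

$$\rho_k=\max_{\ell\in K_k}|\ell(c_k)|,\qquad \lambda_k=\max_{\ell\in K_k}\|\nabla\ell\|.$$

The definitions, and Taylor's formula between $c_k$ and the nearest $x_i$, give

$$d_k\le\lambda_k\le2d_0,\qquad d_k^2\le\rho_k\le C\lambda_kd_k. \tag{5.2}$$

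In particular $\lambda_k,\rho_k\le1$.

Call a function an *admissible move* if it lies in the convex hull of the functions

$$\pm\frac{\alpha_k}{\lambda_k}\,\varphi(x)^2\,\chi\Big(\frac{x-c_k}{\lambda_k}\Big),\qquad \varphi\in\mathcal F_k .$$

After the method has chosen $x_{k+1}$ and $\hat x_{k+1}$, we select an admissible move $\psi$. We put $f_{k+1}=f_k+\psi$ and answer the evaluation at $x_{k+1}$ with $f_{k+1}$. By polarization, for all $\ell,\ell'\in K_k$ some admissible move equals $\alpha_k\ell\ell'/(2\lambda_k)$ on $\Omega_k$.

**Lemma 5.1.** *An admissible move vanishes with its gradient at $x_0,\dots,x_k$, and its derivatives of orders $0$ to $3$ are bounded by $C\alpha_k$. It gives*

$$\|\Phi_{k+1}-\Phi_k\|\le C\alpha_k,\qquad \|c_{k+1}-c_k\|\le C\alpha_k\rho_k,\qquad \Omega_{k+1}\subset\Omega_k,\qquad \rho_{k+1}\le4\rho_k .$$

**Proof.** The vanishing is clear. Let $\|x-c_k\|\le2\lambda_k$. By (5.1) and (5.2),

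$$\|\nabla\varphi(x)\|\le C\lambda_k,\qquad |\varphi(x)|\le C\lambda_k(d_k+\|x-c_k\|).$$

Since $D^3\varphi=0$ on $\Omega_k$, we also have $|\varphi|\,\|D^3\varphi\|\le C\lambda_k$. The product rule now bounds the $j$th derivative of the move by $C\alpha_k\lambda_k^{3-j}$ for $j\le3$.

The coefficients of any $\ell\in K_k$ are $O(\lambda_k)$, which gives the bound for $\Phi_{k+1}$. The gradient of the move at $c_k$ has norm at most $2\alpha_k\rho_k$. All Hessians stay within $C\alpha$ of $I$, so the bound for $c_{k+1}$ follows. For small $\alpha$ this displacement is at most $2^{-k-4}d_k$, which gives $\Omega_{k+1}\subset\Omega_k$. Finally,

$$\rho_{k+1}\le\max\{\rho_k+\|c_{k+1}-c_k\|,\ d_{k+1}^2\}\le4\rho_k.\qquad\square$$

**Lemma 5.2.** *Let $P_1,\dots,P_s$ be real polynomials of degree at most $N$ on a vector space, and let $\psi_1,\dots,\psi_s$ be points of that space. Some convex combination $\psi$ of these points satisfies $|P_i(\psi)|\ge c(s,N)\,|P_i(\psi_i)|$ for all $i$, where $c(s,N)>0$.*

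**Proof.** Regard the $P_i$ as polynomials on the standard simplex. Discard those that vanish identically, and scale the others to have maximum modulus one. Their product is nonzero. By compactness, its maximum modulus is at least some $c(s,N)>0$. At a point where this maximum is attained, each factor has modulus at least $c(s,N)$. □

Identify an affine function with its row of $n+1$ coefficients, and let $e_0=(1,0,\dots,0)^T\in\mathbb R^{n+1}$. For a $j\times(n+1)$ matrix $\Lambda$, define

$$G=\Lambda\Phi^{-1}\Lambda^T,\qquad \Pi(\Lambda,\Phi)=\|\operatorname{adj}(G)\,\Lambda\Phi^{-1}e_0\|.$$

This is zero if the rows of $\Lambda$ are dependent. Otherwise

$$\Pi=\frac{\|u\|}{\det S},\qquad\text{where } S=G^{-1},\quad u=S\Lambda\Phi^{-1}e_0. \tag{5.3}$$

Let $\Pi_k^{j}$ be the maximum of $\Pi(\Lambda,\Phi_k)$ over matrices with $j$ rows from $K_k$. Let $V_k$ be the maximum of $|\det\Lambda|$ over matrices with $n+1$ rows from $K_k$.

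**Lemma 5.3.** *We have $\rho_k\ge c\,\Pi_k^1$ and $\Pi_k^{n+1}\ge c\,V_k^2/d_k^2$.*

**Proof.** Since $\Phi_k\bar c_k=2f_k(c_k)e_0$, we have $\Pi(\ell,\Phi_k)=|\ell(c_k)|/(2f_k(c_k))$. This proves the first claim.

Let $\Lambda$, with rows $\ell_i$, attain $V_k$. Then $1/\det S\ge cV_k^2$ and $\Lambda^Tu=e_0$. The second relation says that $\sum_iu_i\ell_i\equiv1$. So the constant function $1/\sum_i|u_i|$ belongs to $K_k$. By (5.1) and Taylor's formula, a constant in $K_k$ is at most $Cd_k^2$. Hence $\|u\|\ge c/d_k^2$. □

**Lemma 5.4.** *For any $x_{k+1}$ and $\hat x_{k+1}$, there is an admissible move for which*

$$d_{k+1}\ge c\alpha_k\rho_k,\qquad \|c_{k+1}-\hat x_{k+1}\|\ge c\alpha_k\rho_k, \tag{5.4}$$

$$\rho_{k+1}\ge c\alpha_k\rho_k\lambda_{k+1}^2/\lambda_k, \tag{5.5}$$

$$\Pi_{k+1}^{j-1}\ge c\alpha_k\Pi_k^{j}/\lambda_k\qquad(2\le j\le n+1), \tag{5.6}$$

$$V_{k+1}\ge c\alpha_kd_{k+1}V_k. \tag{5.7}$$

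**Proof.** We first meet several requirements separately. A subscript $+$ denotes the result of a trial move.

1) By Lemma 5.2, some $\ell\in K_k$ has both $|\ell(c_k)|\ge c\rho_k$ and $\|\nabla\ell\|\ge c\lambda_k$. The move $\alpha_k\ell^2/\lambda_k$ displaces the minimizer by at least $c\alpha_k\rho_k$. So, for any given point $x$, this move or the zero move achieves $\|c_+-x\|\ge c\alpha_k\rho_k$. We use this for $x=x_{k+1}$ and for $x=\hat x_{k+1}$.

2) Choose $\ell'\in K_k'$ with the largest gradient norm $\lambda'$, and $\ell\in K_k$ with $\ell(c_k)=\rho_k$. The move $\alpha_k\ell\ell'/(2\lambda_k)$ gives

$$c_+-c_k=-\frac{\alpha_k}{2\lambda_k}H_+^{-1}\big(\rho_k\nabla\ell'+\ell'(c_k)\nabla\ell\big),$$

where $H_+$ is the new Hessian on $\Omega_k$. Taking the inner product with $\nabla\ell'$ yields

$$|\ell'(c_+)|+2|\ell'(c_k)|\ge c\alpha_k\rho_k\lambda'^2/\lambda_k .$$

So this move or the zero move achieves $|\ell'(c_+)|\ge c\alpha_k\rho_k\lambda'^2/\lambda_k$.

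3) Let $\Lambda$ attain $\Pi_k^j$. Choose functions in $\mathcal F_k$ representing its rows. Let $O$ be an orthogonal matrix that maps their vector of values at $x_{k+1}$ to a multiple of the first coordinate vector. Replace $\Lambda$ by $O\Lambda/\sqrt j$. This changes $\Pi$ by a constant factor and keeps all rows in $K_k$. The matrix $\Lambda'$ formed by the last $j-1$ rows now has its rows in $K_k'$.

Consider a move with $\Phi_+=\Phi_k+\Lambda^T\Psi\Lambda$. Such a move exists whenever $\Psi$ is symmetric and $\sum|\Psi_{il}|\le\alpha_k/\lambda_k$. The identity

$$(I+G\Psi)\Lambda\Phi_+^{-1}=\Lambda\Phi_k^{-1}$$

shows that the quantities in (5.3) become $S_+=S+\Psi$ and $u_+=u$. Partition $u=(u_1,u_2)$ with $u_1$ scalar, and partition $S$ and $\Psi$ accordingly. Deleting the first row of $\Lambda$ replaces $S_+$ by the Schur complement of its first entry. It replaces $u$ by $u_2-u_1(S_+)_{21}/(S_+)_{11}$. Therefore

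$$\Pi(\Lambda',\Phi_+)=\frac{\|(S_{11}+\Psi_{11})u_2-(S_{21}+\Psi_{21})u_1\|}{\det S_+}.$$

Since $\Phi_k$ and $\Phi_+$ are both close to $I$, we have $\det S_+\le C\det S$. Take either $\Psi_{11}$ or one symmetric pair of entries in the first row and column as large as allowed, with a suitable sign. This makes the numerator at least $c\alpha_k\|u\|/\lambda_k$. So some move achieves $\Pi(\Lambda',\Phi_+)\ge c\alpha_k\Pi_k^j/\lambda_k$.

We have now made $n+3$ quantities large, each by its own move. Their squares are rational functions of $\Phi_+$, of degree bounded in terms of $n$. The denominators are powers of $\det\Phi_+$ and $\det H_+$, and so lie between $c$ and $C$. Lemma 5.2, applied to the numerators, gives one admissible move that achieves all the bounds with a smaller $c$. We select this move.

Inequality (5.6) follows from $K_k'\subset K_{k+1}$. Inequality (5.4) follows from 1), since the earlier evaluation points remain at distance at least $d_k/2\ge c\rho_k$.

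For (5.5), note that $\lambda_{k+1}=\max(\lambda',d_{k+1})$. If the maximum is $\lambda'$, use 2). Otherwise use $\rho_{k+1}\ge d_{k+1}^2$ and $\rho_k\le C\lambda_k$.

For (5.7), rotate and scale a matrix attaining $V_k$ as in 3). Its last $n$ rows then lie in $K_k'$. Its first row $\ell$ satisfies $|\ell(c_{k+1})|\le2\rho_k$ and $\|\nabla\ell\|\le1$. By (5.4), the function $c\alpha_kd_{k+1}\ell$ meets the bounds defining $\mathcal G_{k+1}$, so it belongs to $K_{k+1}$. Using it as the first row proves (5.7). □

**Theorem 5.1.** *Let $n\ge1$. For every deterministic method using values of $f$ and $g=\nabla f$, there is $f\in C^3(\mathbb R^n)$ with*

$$\tfrac12I\preceq\nabla^2f\preceq2I,\qquad \|D^3f\|\le1,$$

*and a starting point $x_0$, such that*

$$\limsup_{k\to\infty}\big(\ln^+(1/\|\hat x_k-x^*\|)\big)^{1/k}<\tau_{n-1/2}.$$

*Here $x^*$ is the minimizer of $f$. The pair $(f,x_0)$ can be chosen with $\|x_0-x^*\|$ below any prescribed positive number.*

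**Proof.** Use Lemma 5.4 at every stage. By Lemma 5.1, the functions $f_k$ converge, with three derivatives, to a function $f$ that has the stated bounds and reproduces all answers. Its minimizer is $x^*=\lim c_k\in\Omega_0$, so $\|x_0-x^*\|\le2\|x_0\|$. For small $\alpha$, (5.4) and Lemma 5.1 give

$$\|\hat x_{k+1}-x^*\|\ge c\alpha_k\rho_k-C\sum_{i>k}\alpha_i4^{i-k}\rho_k\ge\tfrac c2\alpha_k\rho_k .$$

Put $a_k=\ln(1/\rho_k)$ and $\beta=\limsup(1+a_k)^{1/k}$. It suffices to prove $\beta<\tau_{n-1/2}$, and we may assume $\beta>1$. Define

$$A_k=\sum_{i\le k}a_i,\qquad \Gamma_k=\sum_{i\le k}\ln(1/\lambda_i).$$

By (5.2) and (5.4), $a_{k+1}\le2a_k+O(k)$ and $\ln(1/\lambda_{k+1})\le a_k+O(k)$. So $\beta\le2$, and the exponential growth rates of $A_k$ and $\Gamma_k$ are at most $\beta$.

Iterating (5.5) gives

$$a_k+\Gamma_{k-1}\le2\Gamma_k+O(k^2). \tag{5.8}$$

Next, Lemma 5.3 and $n$ applications of (5.6) give

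$$\rho_{k+n}\ge e^{-O(k)}\,\frac{(V_k/d_k)^2}{\lambda_k\cdots\lambda_{k+n-1}} .$$

By (5.7) and (5.4), $V_k/d_k\ge e^{-O(k^2)}\rho_0\cdots\rho_{k-2}$. Hence

$$a_{k+n}+\Gamma_{k+n-1}\le\Gamma_{k-1}+2A_{k-2}+O(k^2). \tag{5.9}$$

We sum these inequalities with nearly geometric weights. For small $\epsilon>0$, choose $N\ge\epsilon^{-2}$ with $a_N\ge\beta^Ne^{-\epsilon N/2}$. Put $w_k=\beta^{-k}e^{-\epsilon|k-N|}$. For $u=a,A,\Gamma$, the sum $\tilde u=\sum_kw_ku_k$ is finite, and

$$\tilde a\ge e^{-\epsilon N/2},\qquad \sum_kw_k(1+k^2)=O(e^{-\epsilon N}).$$

Therefore, for fixed $j\ge-2$ and $\epsilon\to0$,

$$\sum_{k\ge2}w_ku_{k+j}=(\beta^j+o(1))\,\tilde u+o(\tilde a).$$

The relation $A_k-A_{k-1}=a_k$ and inequality (5.8) now give

$$\frac{\tilde A}{\tilde a}\to\frac\beta{\beta-1},\qquad \liminf\frac{\tilde\Gamma}{\tilde a}\ge\frac\beta{2\beta-1}.$$

Substituting these into the weighted sum of (5.9), we obtain

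$$\beta^n+\frac{\beta^n-1}{2\beta-1}\le\frac2{\beta(\beta-1)} .$$

This rearranges to

$$\beta^n(\beta-1)\le1+\frac{(\beta-1)(2-\beta)}{2\beta^2}. \tag{5.10}$$

The right side is less than $1+(\beta-1)/(\sqrt\beta+1)=\sqrt\beta$. So $\beta^{n-1/2}(\beta-1)<1$, that is, $\beta<\tau_{n-1/2}$. □

Theorems 4.1 and 5.1 together prove (1.2). Inequality (5.10) is also informative in small dimensions. For three parameters it gives $\omega_3<1.393$, while the secant order is $\tau_3\approx1.380$.

## 6. Conclusion

For symmetric systems with Lipschitz Jacobian, write the optimal deterministic order per evaluation as $\omega_n=\tau_{\nu_n}$. We have shown that $\nu_n\ge n-\frac12$ for every $n$, and that $n-\nu_n\to\frac12$. The limit is the same for strongly convex minimization and for indefinite systems, and function values do not change it.

Algorithm 1 serves to show that the barrier is asymptotically attained. It assumes exact arithmetic and large $n$, and we make no claim about its practical performance. The exact value of $\omega_n$ for a given $n\ge2$ is not determined here. Randomized methods and classes of higher smoothness are not covered by the barrier.
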